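# Turing Universality and Free Energy of Fully Connected Recurrent Neural Network on an Open Set of Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recurrent Neural Networks (RNNs) can simulate Turing machines, but the classical constructions need exact weights, and a parameter set of measure zero has no effect on Bayesian learning. We prove that a fully connected ReLU RNN of fixed size is universal on an open set of parameters, with polynomial slowdown. Every weight and bias may carry an arbitrary additive error below a constant, which depends neither on the program nor on its running time. Consequently, under the standard Gaussian prior, the free energy of a sequence is at most linear in its Kolmogorov complexity, and it stays bounded exactly when the sequence is computable. The proof constructs a network that simulates itself with squared weight errors.

**Keywords.** Learning theory; Recurrent Neural Network; Turing universality; Bayesian Learning; Free Energy

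## 1 Introduction

Siegelmann and Sontag [1] showed that a finite RNN can simulate every Turing machine, and the same holds for the ReLU activation [2]. These constructions store the tape in the digits of a few activations, so they are very sensitive to the weights [3]. A computation of $T$ steps is guaranteed to survive weight errors of size $e^{-O(T)}$ [4], and this tolerance vanishes as $T$ grows. Moore [5] conjectured that finite-dimensional universal systems are neither stable under small perturbations nor generic. To our knowledge, it has been open whether a plain fully connected RNN is universal on any set of weights of positive measure.

This question is basic for Bayesian learning, because the free energy is governed by the volume of the parameters that fit the data [6]. For feedforward ReLU networks, large volumes are obtained by switching off the unused units with negative weights [7]. Experiments suggest that the prior mass of a function decays exponentially in its descriptional complexity [8]. The relation between parameter priors and Solomonoff's universal prior [9] is studied in [10, 11], with partial negative results for growing looped networks in [10]. Classical universality gives no lower bound on the prior mass of an infinite computable sequence.

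The known robustness results concern other settings. A network with bounded states and fresh noise at every step recognizes only regular languages [12, 13]. Stable simulation is possible with an external stack [14], and with analytic maps on unbounded domains under bounded additive noise [15]. A weight error is different, since it corrupts a fixed fraction of the state at every step. Axiom A diffeomorphisms are not robustly universal, and the same is conjectured for generic smooth maps [16].

In this paper we prove that an open set of fully connected ReLU RNNs consists of universal machines, and we bound their free energy. We use two known ideas. One is the cancellation of systematic errors by repeated group averaging, from quantum control [17, 18]. The other is self-simulation, from reliable cellular automata [19]. Quantum control assumes an external controller that does not disturb the data. Here the controller is made of the same inaccurate weights, and the main work is to cancel its errors too.

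Section 2 defines the network and Section 3 its free energy. Section 4 states the theorems, Section 5 discusses them, and Section 6 concludes. The proofs are in Appendix A.

## 2 Recurrent Neural Network

We study the standard autoregressive RNN with $N$ hidden units and four tokens: $0$, $1$, a separator $\#$, and a blank. Tokens are identified with one-hot vectors. With the ReLU $\sigma$,

$$
h_1=\sigma(a),\qquad y_t\sim \mathrm{Categorical}(\mathrm{softmax}(Vh_t+c)),\qquad h_{t+1}=\sigma(Wh_t+Uy_t+b).
$$

We call $\theta=(W,U,b,V,c)$ the weights and $a\in\mathbb R^N$ the initial vector. All entries are free. There is no mask, gate, normalization or external memory. In *greedy generation*, $y_t$ is the token with the largest logit.

A token sequence is *decoded* by deleting the blanks, merging consecutive equal tokens, and deleting $\#$.

Fix a universal Turing machine $\mathcal T$ with a write-only output tape. For a binary program $p$, let $\mathcal T(p)$ be the finite or infinite bit sequence that it prints. For a finite or infinite sequence $x$, let $K(x)$ be the least $|p|$ such that $\mathcal T(p)$ begins with $x$.

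## 3 Free energy in Bayesian Learning

### 3.1 Bayesian Learning

Let $x^n=(x_1,\dots,x_n)$ be the observed bits. Let $P(x^n|\theta,a)$ be the probability that the decoded output begins with $x^n$. The prior $\varphi$ makes all entries of $(\theta,a)$ independent standard Gaussians. The marginal likelihood and the free energy are

$$
Z_n=\int P(x^n|\theta,a)\,\varphi(\theta,a)\,d\theta\, da,\qquad F_n=-\log Z_n .
$$

### 3.2 Free energy and Generalization error

The predictive probability of the next bit is $Z_{n+1}/Z_n$. For a deterministic target the generalization error is therefore $G_n=F_{n+1}-F_n\ge0$. In singular learning theory, the free energy typically exceeds the entropy by $\lambda\log n$ with $\lambda>0$ [6]. A bounded $F_n$ means that this term is absent and that $\sum_nG_n$ is finite.

## 4 Main Theorem

**Theorem 4.1 (Universality on an open set).** There is $N_0$ such that, for each $N\ge N_0$, there are weights $\theta^*$ and constants $\varepsilon^*,C>0$ with the following property. For every program $p$ there is an infinite token sequence $Y^p$ such that:

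1. $Y^p$ decodes to $\mathcal T(p)$. The bits printed in the first $t$ steps of $\mathcal T$ are decoded from the first $C(|p|+t)^C$ tokens.
2. For every $\theta$ with $\|\theta-\theta^*\|_\infty\le\varepsilon^*$, there is a ball of initial vectors from which greedy generation gives $Y^p$, and sampling gives $Y^p$ with probability at least $1/2$. The ball has radius $e^{-C(|p|+1)}$ and lies in $\{\|a\|\le C\}$. Its center is continuous in $\theta$.

Thus every network near $\theta^*$ runs every program. In addition, every computable sequence is generated on a nonempty open subset of the full parameter space.

**Theorem 4.2 (Free energy).** For each $N\ge N_0$ there is $C$ such that, for all $n$ and $x^n$,

$$
F_n\le C\,(K(x^n)+1).
$$

For an infinite sequence $x$, $\sup_nF_n<\infty$ holds if and only if $x$ is computable. In that case $\sum_nG_n\le C(K(x)+1)$.

## 5 Discussion

### 5.1 Difference between weight errors and state noise

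A weight error disturbs the stored digits as strongly as noise does, but it is the same each time the weight is used. The network can therefore cancel it later without knowing its value. This is why Theorem 4.1 is consistent with [12, 13]. Exact arithmetic on the states is essential.

The theorem shows that universality can be stable under all perturbations of the parameters of an RNN. It does not decide the conjecture of [16], which allows arbitrary smooth perturbations.

### 5.2 Comparison to the classical simulation and the universal prior

In [4] the required precision grows with the running time. Here the tolerance of the weights is a constant, and that of the initial vector depends only on the program length.

The result has the following limits.

- The program enters through an initial vector that depends on $\theta$. We do not treat programs supplied as input tokens.
- The hidden state grows exponentially, which makes the biases negligible and the softmax sharp.
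- The prior mass obtained is $e^{-C(K+1)}$. This is weaker than equality with Solomonoff's prior up to a constant factor.
- The constants are not estimated, and we make no claim about gradient training.

## 6 Conclusion

Turing universality of the fully connected ReLU RNN does not require exact weights. One network of fixed size with a Gaussian prior gives positive mass to every computable sequence, and learns it with finite total generalization error.

## Appendix A. Proof of main theorem

We first work with abstract machines that multiply a vector by matrices. We build a machine $\mathcal M$ that can interpret any machine of the same dimension (A.3), and a machine $\mathcal M'$ that simulates $\mathcal M$ with squared errors (A.4). By interpreting $\mathcal M'$, the machine $\mathcal M$ simulates itself with squared errors. The computation then moves up through ever more accurate levels (A.5). Finally we realize $\mathcal M$ as an RNN (A.6).

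### A.1 Notations

The dimension $d\ge9$ is fixed in A.3. A multiple $m$ of $2d$ is then fixed by Lemma A.1. Put $\mathcal O=\mathbb Z[1/m]$ and $\Gamma=GL_d(\mathcal O)$. Elementary matrices generate $SL_d(\mathbb R)$, so positive multiples of elements of $\Gamma$ are dense among real matrices.

For $v=(v_0,\dots,v_{d-1})$ write

$$
\tau(v)=v_1/v_0,\qquad Q_r=\{v: v_0>0,\ |v_i|\le rv_0\ (i\ge1)\},\qquad D_\delta=\mathrm{diag}(1,\delta,\dots,\delta).
$$

Here $\delta$ is always a negative power of $m$. A cone is called compact if its set of directions is compact. Constants never depend on the program or on the perturbation.

**Definition (Machine).** A machine is a finite directed multigraph. Each node has either one outgoing edge or two, with signs $+$ and $-$. Each edge $e$ carries a matrix $A_e\in\Gamma$ and a token, which is blank unless specified.

With the vector $v$ at a node, the machine takes the only edge, or the edge with the sign of $v_1$. It replaces $v$ by $A_ev$ and emits the token.

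An *$\varepsilon$-perturbation* is a family of real matrices with $\|\hat A_e-A_e\|\le\varepsilon$. Its product along a path $w$ is written $\hat A(w)$.

### A.2 Algebraic lemmas

On traceless matrices put $X^\gamma=\mathrm{Ad}_\gamma X=\gamma^{-1}X\gamma$. The signed permutation matrices act absolutely irreducibly, so the sum of $\mathrm{Ad}_g$ over them is $0$.

Let $I_{ij}$ be the matrix units and $\Delta_{ij}X=XI_{ij}-I_{ij}X$. For $i\ne j$ and $u_{ij}(t)=I+tI_{ij}$,

$$
\mathrm{Ad}_{u_{ij}(t)}=1+t\Delta_{ij}+\tfrac{t^2}{2}\Delta_{ij}^2,\qquad \mathrm{Ad}_{u_{ij}(t)}-\mathrm{Ad}_{u_{ij}(-t)}=2t\Delta_{ij}.\tag{1}
$$

Let $\mathcal R$ be the $\mathcal O$-span of the nonempty products of the $\Delta_{ij}$ with $i\ne j$. It contains the commutators $\Delta_{ii}-\Delta_{jj}$, and hence each $\Delta_{ii}$, since $\sum_j\Delta_{jj}=0$. It contains $1$, since $\sum_{i,j}\Delta_{ij}\Delta_{ji}=2d$.

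Conjugation by a matrix that scales coordinate $i$ by a unit is a polynomial in $\Delta_{ii}$ over $\mathcal O$. These matrices and the $u_{ij}(t)$ generate $\Gamma$. Thus $\mathrm{Ad}_\gamma\in\mathcal R$ for all $\gamma\in\Gamma$.

**Lemma A.1.** The integer $m$ can be chosen so that the following holds. If $M$ is an $\mathcal R$-module and $F:\Gamma\to M$ satisfies

$$
F(\gamma'\gamma)=F(\gamma)+F(\gamma')^\gamma,\tag{2}
$$

then $F(\gamma)=Z^\gamma-Z$ for some $Z\in M$.

*Proof.* We use the theorem that $H^1(SL_d(\mathbb Z),V)=0$ for $d\ge3$ and every finite-dimensional representation $V$ over $\mathbb Q$ [20, §16].

Let $\mathcal R_0$ be the ring generated by the $\mathrm{Ad}_\gamma$ with $\gamma\in SL_d(\mathbb Z)$. Let $M_0$ be the $\mathcal R_0$-module generated by symbols $F_0(\gamma)$, $\gamma\in SL_d(\mathbb Z)$, subject to (2). It is a finitely generated abelian group. Apply the theorem to $M_0\otimes\mathbb Q$, and clear denominators and torsion. This gives a positive integer $m_0$ and $Z_0\in M_0$ with $m_0F_0(\gamma)=Z_0^\gamma-Z_0$. Set $m=2dm_0$.

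The assignment $F_0(\gamma)\mapsto F(\gamma)$ is a module map. So after subtracting some $Z^\gamma-Z$, we may assume that $F=0$ on $SL_d(\mathbb Z)$.

Let $\gamma\in\Gamma$, and let $u=u_{ij}(\pm m^k)$ with $k$ so large that $u'=\gamma u\gamma^{-1}$ is integral. From $F(\gamma u)=F(u'\gamma)$ we get $F(\gamma)^u=F(\gamma)$. By (1), every $\Delta_{ij}$ with $i\ne j$ annihilates $F(\gamma)$. Hence so does $1\in\mathcal R$. ∎

**Lemma A.2.** Let $\Omega$ be an open set of real matrices that is closed under positive scaling and contains a singular matrix. Let $T\in\Gamma$ satisfy $(T-I)^2=0$. For every $Y\in\mathcal R$ and every $a_0$, there are finitely many $K_j\in\Omega\cap\Gamma$ and distinct integers $a_j>a_0$ with

$$
Y=\sum_j\mathrm{Ad}_{T^{a_j}K_j}.
$$

*Proof.* Let $\mathcal A$ be the set of finite sums of the $\mathrm{Ad}_K$ with $K\in\Omega\cap\Gamma$.

*The set $\mathcal A$ is a group.* Suppose that a linear functional $\lambda$ is nonnegative on $\mathcal A$. Write $\lambda(\mathrm{Ad}_K)=f(K)/\det K$, where $f$ is a homogeneous polynomial of degree $d$. By density, $f\det\ge0$ on $\Omega$.

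The set $\Omega$ contains a matrix of rank $d-1$. Near it, $\{\det=0\}$ is a smooth hypersurface across which $\det$ changes sign, so $f$ vanishes on it. Since $\det$ is irreducible, it divides $f$. Thus $\lambda(\mathrm{Ad}_K)$ is constant on $GL_d(\mathbb R)$. Summing over the signed permutations shows that the constant is $0$.

Consequently the convex cone generated by $\mathcal A$ is a linear space. For $X\in\mathcal A$, the operator $-X$ is a nonnegative combination of elements of $\mathcal A$, and the coefficients can be taken rational. So $-kX\in\mathcal A$ for some integer $k\ge1$, and $-X=-kX+(k-1)X\in\mathcal A$.

*We have $\mathcal A=\mathcal R$.* Fix $K\in\Omega\cap\Gamma$. For large $k$, all matrices $Ku_{i_1j_1}(\pm m^{-k})\cdots u_{i_rj_r}(\pm m^{-k})$ lie in $\Omega$. By (1), their alternating sum gives

$$
(2m^{-k})^r\Delta_{i_rj_r}\cdots\Delta_{i_1j_1}\mathrm{Ad}_K\in\mathcal A .
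$$

As $k$ is arbitrarily large and $m$ is even, $\mathcal A\supset\mathcal R\,\mathrm{Ad}_K=\mathcal R$.

*Distinct exponents.* Now $Y$ is a sum of terms $-\mathrm{Ad}_{K}$. It suffices to represent one such term, because the terms can be given successively larger exponents.

Choose $K_0=K,K_1,\dots,K_{k-1}\in\Omega\cap\Gamma$ with $\sum_j\mathrm{Ad}_{K_j}=0$. We use Prouhet's partition. For $0\le i<k^3$, let $j(i)$ be the sum of the three base-$k$ digits of $i$, modulo $k$. In each class $\{j(i)=j\}$ any two digits are jointly uniform. So a quadratic polynomial in $i$ has the same sum over every class. For any integer $l$, the operator $\mathrm{Ad}_{T^{li}}$ is quadratic in $i$, whence

$$
\sum_{i<k^3}\mathrm{Ad}_{T^{li}K_{j(i)}}=0 .
$$

Move the term $i=0$ to the other side and take $l>|a_0|$. ∎

### A.3 The interpreter

**Stacks.** We use the stack encoding of [1]. Give the symbols $0$, $1$ and the bottom marker $\bot$ the digits $z=-4,0,4$. A *push* on coordinate $i$ with unit $u$ is the map $v_i\leftarrow(v_i+zu)/m$, and a pop is its inverse. The unit is $v_0$ unless stated otherwise.

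If $|v_i|\le u$ before a push, then $|v_i/u-z/m|\le1/m$ after it. So the top symbol is read by comparing $v_i/v_0$ with $\pm2/m$, with margin $1/m$. A machine makes this comparison by shifting $v_i$, exchanging it with $v_1$, branching, and undoing these operations.

A *controller* is a finite automaton with $H$ binary stacks. Take $d=\max(9,2H+4)$. The stacks are pushed onto coordinates $2,\dots,H+1$ of a *data vector* $y\in Q_1$, each starting with $\bot$. For stack contents $\Sigma$, the machine holds $\Phi_\Sigma y$, where $\Phi_\Sigma\in\Gamma$ is the product of the pushes. In this way the data keep all $d$ dimensions.

**Commands.** The controller may emit a token, branch on the sign of $y_1$, or apply a *basic gate* to $y$. For distinct $i,j\ge1$, the basic gates are:

1. $y_i\leftarrow cy_i$, where $c$ or $1/c$ is a positive or negative divisor of $m$;
2. $y_i\leftarrow y_i\pm y_j$;
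3. $y_i\leftarrow y_i\pm y_0/2$;
4. $y_0\leftarrow y_0+y_1$;
5. the pushes.

The sign test and the scalings of $y_1$ are executed directly, since coordinate 1 never carries a stack. They are allowed even if $|y_1|>y_0$.

Any other gate $A$ is used only when $y,Ay\in Q_1$, and is executed as follows. Each stack is moved, symbol by symbol, to a spare coordinate $i\ge H+2$ that $A$ does not involve, with the unit $(Ay)_0$. A move first pushes $\bot$ on the target and ends by popping $\bot$ from the source, which restores the source coordinate of $y$. Then $A$ is applied and the stacks are moved back.

The resulting path depends only on the configuration of the controller, and its product is $\Phi_\Sigma A\Phi_\Sigma^{-1}$. Since $(Ay)_0\le2y_0$, all its vectors lie in $Q_2$.

**Lemma A.3.** Let $A\in\Gamma$, and let $X$ be a compact cone with $X,AX\subset Q_1$. Then $A$ is a product of basic gates whose partial products all map $X$ into $Q_1$.

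*Proof.* Suppose first that $A$ preserves $y_0$. Since $\mathcal O$ is Euclidean, $A$ is a product of gates 1–3. Apply $D_\delta$ with small $\delta$, then the conjugates of these gates by $D_\delta$, and then $D_\delta^{-1}$. Gates 1 and 2 are unchanged by the conjugation. Gate 3 becomes $y_i\leftarrow y_i\pm\delta y_0/2$, which we execute as

$$
y_j\leftarrow y_j\pm y_0/2,\quad y_i\leftarrow y_i+\delta y_j,\quad y_j\leftarrow y_j\mp y_0/2,\quad y_i\leftarrow y_i-\delta y_j .
$$

The term $\delta y_j$ is added by shrinking $y_j$, adding it, and expanding it again. Between $D_\delta$ and $D_\delta^{-1}$ all ratios $|y_i|/y_0$ are at most $1/2+O(\delta)$.

In general, let $\ell,\ell'$ be the top rows of $I$ and $A$. Both are positive on $X$. Choose a basis $b_0,\dots,b_{d-1}$ of the rows over $\mathcal O$ with $\ell,\ell'\in\mathrm{span}(b_0,b_1)$. For a large power $k$ of $m$, put $\ell_0=\ell$, $\ell_k=\ell'$ and

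$$
\ell_i=(1-i/k)\ell+(i/k)\ell'+\delta\, b_{2+(i\bmod 2)}\qquad(0<i<k).
$$

Each consecutive pair extends to a basis. For large $k$ and small $\delta$ we have $\ell_i>0$ and $|\ell_{i+1}-\ell_i|\le\ell_i/2$ on $X$.

Take $J_i\in\Gamma$ with first rows $\ell_i$ and $\ell_{i+1}-\ell_i$, and with small remaining rows. Gate 4 turns $J_i$ into a matrix $J_i'$ with top row $\ell_{i+1}$. Both map $X$ into $Q_1$. The first case applies to the remaining factors $J_0$, $J_{i+1}J_i'^{-1}$ and $AJ_{k-1}'^{-1}$. ∎

**Definition (The machine $\mathcal M$).** The machine $\mathcal M$ implements a controller with two modes.

*Interpreting mode* starts at a node $\iota$. The stacks hold only a table $\pi$ and the name of one of its entries. An entry is a list of commands, which may fork on a sign test and ends with the name of the next entry. The controller executes the list and returns to $\iota$ holding only $\pi$ and the new name.

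*Stage mode* starts at a node $\kappa$. The stack contents $\Sigma$ consist of $\pi$, a list of gates $\pi'$, a configuration of $\mathcal T$, and a unary counter $s$. The controller does the following.

1. It advances $\mathcal T$ by $s$ steps, idling if $\mathcal T$ has halted. It emits each printed bit followed by $\#$.
2. It replaces $s$ by $\lfloor4s/3\rfloor$. Call the new contents $\Sigma'$.
3. It multiplies the data vector by $\Phi_{\Sigma'}$, using push commands.
4. It applies the gates of $\pi'$.
5. It erases everything except $\pi$, writes the name $1$, and enters $\iota$.

A fixed number $H$ of stacks, independent of $d$ and $m$, suffices for both modes, with $O(|\Sigma|)$ controller steps per stage. A stage thus takes $O(|\Sigma|^2)$ steps of $\mathcal M$, and its path does not depend on the data. The strings $\pi,\pi'$ are stack contents, so they can be chosen after $\mathcal M$.

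### A.4 Cancellation of first order errors

For an edge $e:q\to q'$ of $\mathcal M$, let $X_e$ be the compact cone of those $v\in Q_3$ with $A_ev\in Q_3$ and, if $e$ is signed, $\mathrm{sign}(e)v_1\ge0$. A path *repeats the token of $e$* if it emits that token at least once and emits no other nonblank token.

**Lemma A.4.** There are a machine $\mathcal M'$ with a node $1$, matrices $L_q\in\Gamma$, nonempty closed paths $w'_e$ at node $1$, and $\mu'>0$, such that the following hold for each edge $e:q\to q'$ of $\mathcal M$.

(a) The path $w_e'$ has product $L_{q'}A_eL_q^{-1}$ and repeats the token of $e$.

(b) Let $v\in X_e$. All vectors along $w_e'$ from $L_qv$ have a positive $0$th coordinate. At every signed edge $f$ they satisfy $\mu'\le\mathrm{sign}(f)\,\tau\le1$, with one exception when $e$ is signed. At the exceptional step, $f$ has the sign of $e$ and $\tau=\tau(v)$.

(c) For every $\varepsilon$-perturbation of $\mathcal M'$ with small $\varepsilon$, there are scalars $c_e>0$ and a matrix $Z=O(\varepsilon)$, common to all $e$, with

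$$
\hat A(w_e')\,(I+Z)L_q=c_e\,(I+Z)L_{q'}\,(A_e+O(\varepsilon^2)).
$$

They depend continuously on the perturbation.

*Proof.* Until Step 6 we allow a node to select among many edges by a decision tree of linear sign tests.

**Step 1: frames.** Conjugate the signed permutation group by a generic element of $\Gamma$, and keep one matrix from each pair $\pm g$. With $\mathbf e_0=(1,0,\dots,0)$, this gives $g_1,\dots,g_\nu\in\Gamma$ such that $g_\nu=I$, $(g_i\mathbf e_0)_0>0$, the numbers $\tau(g_i\mathbf e_0)$ are distinct, and

$$
\sum_{i=1}^\nu X^{Mg_iM'}=0\quad\text{for all traceless }X\text{ and invertible }M,M'.\tag{3}
$$

Take $D=D_\delta$ with $\delta$ so small that the cones $\Lambda_i=g_iDQ_3$ lie in $\{v_0>0\}$ and have disjoint $\tau$-ranges. Let $\Lambda_*=g_*DQ_3$ be the one with the largest $\tau$. Some linear form $\psi$ is positive on $\Lambda_*$ and negative on the others.

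For each node or edge $\alpha$ of $\mathcal M$, let $R_\alpha$ add integer multiples of $v_0$ to $v_1$ and $v_2$. Choose them so that $v_2>0$ on all $R_\alpha\Lambda_i$, and so that the sets $\bigcup_iR_\alpha\Lambda_i$ have $\tau$-ranges in disjoint closed intervals. Put $L_{\alpha,i}=R_\alpha g_iD$ and $L_q=L_{q,\nu}$.

The path $w_e'$ will carry $v$ through the vectors $\Pi_0v,\dots,\Pi_{2\nu}v$, where

$$
\Pi_0=L_q,\qquad \Pi_i=L_{e,i}A_e,\qquad \Pi_{\nu+i}=L_{q',i}A_e\qquad(1\le i\le\nu).
$$

Call the $\Pi_j\Pi_{j-1}^{-1}$ the *step matrices*.

The group $\Gamma$ is finitely presented [21]. Write all step matrices as words in its generators. Let $S$ consist of $I$, the generators, all partial products of these words and of the relators, and all their inverses. Then $\Gamma$ is presented by the generators $S$, the relation $I=1$, and the relations $s''s's=1$ that hold among elements of $S$.

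**Step 2: three layers.** The machine has nodes $1,2,3,4$. Node $j$ has linear forms $r_j,r_j'$. It is visited only with $r_j>0$, and selects an edge by the interval that contains $r_j'/r_j$.

Node 1 has $r_1=v_0$ and $r_1'=v_1$, but it first tests $v_2$. If $v_2<0$ it takes a *bypass* with matrix $I$ to node 4. Otherwise it takes an edge to node 2. Each cone $R_\alpha\Lambda_i$ gets its own interval, whose edge carries the step matrix that starts from this cone. If $q$ has two outgoing edges, the interval of $L_qQ_3$ is split by a final test, the sign of coordinate 1 of $L_q^{-1}x$, where $x$ is the current vector. Further intervals provide an edge for every $s\in S$.

Nodes 2 and 3 have one edge for each $s\in S$, leading to nodes 3 and 4 respectively. For $j=2,3,4$ choose integer forms $(r_j,r'_j)$ whose normalization is close to $(v_0,v_1)$. At nodes 2 and 3, let the interval of the edge $I$ cover all the cones $R_\alpha\Lambda_i$. At node 4 call $r_4'/r_4$ the *address*. The sets $\bigcup_iR_\alpha\Lambda_i$ have disjoint address intervals. Since $d\ge9$, a generic choice also makes the nine forms

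$$
v_0,\ v_1,\ v_2,\ r_2s,\ r_2's,\ r_3s's,\ r_3's's,\ r_4,\ r_4'\tag{4}
$$

linearly independent for all $s,s'\in S$.

A *triple* is a path $1\to2\to3\to4$, written $(s,s',s'')$ after its matrices. It is *null* if $s''s's=I$. The vector $\Pi_{j-1}v$ at node 1 follows a triple $(s,I,I)$ and reaches node 4 as $\Pi_jv$. We call this a *step passage*.

**Step 3: errors of the step passages.** Up to a positive scalar, write $\hat A_f=A_f(I+E_f)$, with $E_f$ traceless and $O(\varepsilon)$. Suppose that the unperturbed vector is $\Theta_tv$ before the $t$th edge $f_t$ of a path, and $\Theta v$ at its end. Up to a positive scalar, the perturbed end vector is

$$
\Theta\Big(I+\sum_tE_{f_t}^{\Theta_t}+O(\varepsilon^2)\Big)v.\tag{5}
$$

We call the sum the *error* of the path. Let $E_0$ be the error of the bypass. The error of a triple is $E(s,s',s'')=E_{1,s}+E_{2,s'}^{s}+E_{3,s''}^{s's}$.

Regard the $E_f$ of the edges built so far as free generators of an $\mathcal R$-module. Let $\mathcal K$ be the submodule generated by $E(\rho)-E_0$ for all null triples $\rho$.

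Fix an identity edge in each layer, with errors $E_1,E_2,E_3$. Put $\bar E_j=E_1+\dots+E_j$, with $\bar E_0=0$, and define

$$
F_j(s)=E_{j,s}+\bar E_{j-1}-\bar E_j^{\,s}.
$$

Then $F_j$ vanishes on the fixed identity edge, and

$$
F_1(s)+F_2(s')^s+F_3(s'')^{s's}=E(s,s',s'')-\bar E_3^{\,s''s's}.\tag{6}
$$

For null triples the right side is in $\mathcal K$, because $\bar E_3=E(I,I,I)$.

Apply this to $(s,s^{-1},I)$, $(s,I,s^{-1})$ and $(I,s,s^{-1})$. Modulo $\mathcal K$, we find that $F_1=F_2=F_3$, and that the value depends only on the matrix of the edge. By (6) this common function respects the defining relations of $\Gamma$, so it extends to a solution of (2) in the quotient module. By Lemma A.1 it is $Z^s-Z$ for an $\mathcal R$-linear combination $Z$ of the $E_f$. Hence

$$
E(s,I,I)\equiv Z^s-Z+\bar E_3^{\,s}\pmod{\mathcal K}.
$$

Sum this over the $2\nu$ step passages of $e$, conjugated by $\Pi_{j-1}$. The terms in $Z$ telescope, and $\sum_{j=1}^{2\nu}\bar E_3^{\,\Pi_j}=0$ by (3). So the total error of the step passages is

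$$
Z^{\Pi_{2\nu}}-Z^{\Pi_0}+k_e,\qquad k_e\in\mathcal K.\tag{7}
$$

**Step 4: correction passages.** For a null triple $\rho$, let $\Omega_\rho$ be the set of real matrices $K$ that satisfy the following conditions, with all tests strict and all visited $r_j$ positive.

- Vectors of $K\Lambda_*$ follow $\rho$. If $\rho$ uses the split interval of $q$, they also satisfy $|\tau(L_q^{-1}x)|<1$.
- Vectors of the other $K\Lambda_i$ take the bypass.
- All these vectors have addresses in $(0,1)$.

This set is open and closed under positive scaling. To see that it contains a singular matrix, use the independence of (4). Choose $\zeta$ on which $v_2$ is $0$, the four denominators are $1$, and the four numerators lie in the required open intervals. Choose $\zeta'$ on which $v_2$ is $1$ and the other eight forms vanish. The rank two map $x\mapsto x_0\zeta+\psi(x)\zeta'$ lies in $\Omega_\rho$.

Choose also an integer vector $\zeta''$ on which $r_4'$ is positive and the other eight forms vanish. Put $T_\rho=I+\zeta''r_4$. This matrix increases addresses by a positive integer and affects no test at nodes 1–3 for the vectors above.

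Let $M=T_\rho^aK$ with $K\in\Omega_\rho\cap\Gamma$. Send each of the $\nu$ vectors $Mg_iDA_ev$ once from node 1 to node 4. Without perturbation they are unchanged. By (3), their total error is

$$
(E(\rho)-E_0)^{Mg_*DA_e}.
$$

Lemma A.2 now gives a finite list $M_{e,1},\dots,M_{e,l}$ of such matrices, for various $\rho$, whose errors sum to $-k_e$. We take the exponents successively larger. Then all listed matrices, for all $e$, have address intervals disjoint from each other and from those of Step 2. For a node $\alpha$ of $\mathcal M$, let the list be empty.

**Step 5: return edges.** Node 4 has one edge to node 1 for each address interval. Put $M_{\alpha,0}=M_{\alpha,l+1}=R_\alpha$, where $l$ is the length of the list of $\alpha$. For $0\le j\le l$, the edge at the address of $M_{\alpha,j}$ carries $M_{\alpha,j+1}M_{\alpha,j}^{-1}$. The edge at the address of $R_e$ also carries the token of $e$.

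A vector $L_{\alpha,i}A_ev$ at node 4 therefore runs through the correction passages of $\alpha$ and arrives unchanged at node 1. The next step passage follows. Let $w_e'$ be the resulting path from $\Pi_0v$ at node 1 to $\Pi_{2\nu}v$ at node 1. This proves (a).

Each return edge in $w_e'$ is used exactly once for each $i$, on the vector $M_{\alpha,j}g_iDA_ev$. By (3) its errors sum to zero, so the edges that organize the corrections need no correction themselves. By (7) and Step 4, the error of $w_e'$ is $Z^{\Pi_{2\nu}}-Z^{\Pi_0}$. Inserting it in (5) gives (c).

**Step 6: ordinary nodes.** Replace every test of the decision trees by a node that holds $Jx$ instead of $x$, for some $J\in\Gamma$, and adjust the edge matrices. For the final test in the interval of $L_qQ_3$, take $J=L_q^{-1}$. This gives the exceptional step of (b).

Every other test is strict on the compact cone of vectors that reach it. By density, choose the first two rows of $J$ close to positive multiples of $r_j$ and of the tested form. Then shrink the second row so that $|\tau|\le1$. Compactness gives $\mu'$, also for the correction passages through the final tests.

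Add an unsigned edge at the start of node 1, so that this node holds $x$ itself. Each former edge is now a fixed path, and an $\varepsilon$-perturbation changes its product by $O(\varepsilon)$. Hence (c) remains valid. ∎

### A.5 Self-simulation

Let $\mu=\min(\mu',1/m)$.

**Definition (Safe step).** A step $(e,v)$ of $\mathcal M$ is *$\eta$-safe* for $\hat A$ if $v,\hat A_ev\in Q_{2+\eta}$ and, when $e$ is signed, $\mathrm{sign}(e)\,\tau(v)\ge\mu-\eta$.

**Lemma A.5.** There are $P_q\in\Gamma$ and nonempty closed paths $w_e$ of $\mathcal M$ at $\iota$, each repeating the token of $e$, with the following property. For every $\varepsilon$-perturbation $\hat A$ of $\mathcal M$ with small $\varepsilon$, there are $\hat P_q=P_q+O(\varepsilon)$ and a $C\varepsilon^2$-perturbation $\hat A'$ of $\mathcal M$, continuous in $\hat A$, such that for all $e:q\to q'$:

(a) $\hat A(w_e)\hat P_q$ is a positive multiple of $\hat P_{q'}\hat A'_e$.

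(b) If $(e,v)$ is $\eta$-safe for $\hat A'$ and $0\le\eta\le\mu/2$, then all steps of $w_e$ from $\hat P_qv$ are $(\eta+C\varepsilon)$-safe for $\hat A$.

*Proof.* The vectors in Lemma A.4(b), together with $L_\kappa Q_1$, form a compact cone in $\{v_0>0\}$. Choose $D'=D_\delta$ that maps it into $Q_1$.

The table $\pi$ has an entry for each node of $\mathcal M'$. If the node branches, the entry multiplies $y_1$ by $1/\delta$ in steps of $m$, tests its sign, and scales it back. For the selected edge $f$, the entry then applies $D'A_fD'^{-1}$, emits the token of $f$, and names the end of $f$. It uses one factorization from Lemma A.3, valid for all vectors that enter $f$ in Lemma A.4(b).

Thus $\mathcal M$ represents the vector $x$ at the node $z$ of $\mathcal M'$ by $\Phi_{\pi,z}D'x$, and it executes each edge of $\mathcal M'$ by one fixed path. So $\hat A$ induces an $O(\varepsilon)$-perturbation of $\mathcal M'$. Let $w_e$ execute $w_e'$, and put

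$$
P_q=\Phi_{\pi,1}D'L_q,\qquad \hat P_q=\Phi_{\pi,1}D'(I+Z)L_q .
$$

Lemma A.4(c) gives (a).

Under the assumption of (b), we have $v\in X_e$ for small $\varepsilon$. Consider the unperturbed steps from $P_qv$. Stack tests have margin at least $1/m$. Data tests have $\mu'\le|\tau|\le1$, except for at most one, which has exactly $\tau=\tau(v)$. All ratios are at most $\max(2,|\tau(v)|)$. So these steps are $\eta$-safe with the same $\eta$. The paths are fixed and their matrices are invertible, so the perturbation changes each ratio by $O(\varepsilon)$. ∎

Let $\pi'$ be a factorization of $D'L_\kappa$ on $Q_1$, given by Lemma A.3. Then the path $u$ of a stage satisfies

$$
A(u)\,\Phi_\Sigma=P_\kappa\,\Phi_{\Sigma'} .\tag{8}
$$

In words, each stage hands the computation to the simulated copy of $\mathcal M$.

**Lemma A.6.** There is $\varepsilon_0>0$ with the following property. For every $p$ there is an infinite path $\omega$ of $\mathcal M$ whose tokens decode to $\mathcal T(p)$ with polynomial slowdown. For every $\varepsilon_0$-perturbation $\hat A$ there is a matrix $\Psi$, continuous in $\hat A$, with $\|\Psi^{\pm1}\|\le e^{C(|p|+1)}$. For every $y\in Q_{1/2}$, all steps of $\omega$ from $\Psi y$ are $(\mu/2)$-safe for $\hat A$.

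*Proof.* Iterate Lemma A.5 from $\hat A^{(0)}=\hat A$. This gives matrices $\hat P^{(k)}_q$ and $\varepsilon_k$-perturbations $\hat A^{(k)}$, with $\varepsilon_k\le(C\varepsilon_0)^{2^k}$.

Let $s_0=6$ and $s_{k+1}=\lfloor4s_k/3\rfloor$. Then $s_k$ grows geometrically and $s_k^2\le36\cdot2^k$. Let $k_0$ be the least index with $s_{k_0}\ge|p|$. Let $\Sigma_{k_0}$ consist of $\pi$, $\pi'$, the initial configuration of $\mathcal T$ on $p$, and $s_{k_0}$. For $k\ge k_0$, let $u_k$ be the stage from $\Sigma_k$, and put $\Sigma_{k+1}=\Sigma_k'$. Then $|\Sigma_k|=O(s_k)$ and $|u_k|=O(2^k)$.

*The path.* Let $w(\cdot)$ replace each edge $e$ by $w_e$. Define infinite paths by

$$
\omega_k=u_k\,w(\omega_{k+1})\quad(k\ge k_0),\qquad \omega_k=w(\omega_{k+1})\quad(k<k_0).
$$

Then $\omega=\omega_0$ is the concatenation of the paths $w^k(u_k)$ for $k\ge k_0$. The substitution only repeats tokens and inserts blanks, so $\omega$ decodes to $\mathcal T(p)$. Step $t$ of $\mathcal T$ occurs in a stage $k=O(\log(|p|+t+1))$, and $|w^k(u_k)|\le C^{k+1}$. This is polynomial slowdown.

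*The vectors.* Put $y^{(k_0)}=y$, and for $k\ge k_0$ define

$$
y^{(k+1)}=\big(\hat P^{(k)}_\kappa\Phi_{\Sigma_{k+1}}\big)^{-1}\hat A^{(k)}(u_k)\,\Phi_{\Sigma_k}y^{(k)} .
$$

Start $\omega_k$, with the matrices $\hat A^{(k)}$, from $v^{(k)}=\Phi_{\Sigma_k}y^{(k)}$. For $k<k_0$, start it from $v^{(k)}=\hat P_q^{(k)}v^{(k+1)}$, where $q$ is the first node of $\omega_{k+1}$. Then $v^{(0)}=\Psi y$, where $\Psi$ is a product of $O(|p|+1)$ bounded matrices with bounded inverses.

*Safety.* The formula for $y^{(k+1)}$ has $O(2^k)$ such factors. By (8),

$$
\|y^{(k+1)}-y^{(k)}\|\le\eta_k\|y^{(k)}\|,\qquad \eta_k=C_1^{2^k}\varepsilon_k ,
$$

for a constant $C_1$. As $\varepsilon_0\to0$, both $\sum_k\eta_k$ and $\sum_k\varepsilon_k$ tend to $0$, uniformly in $p$. So for small $\varepsilon_0$ all $y^{(k)}$ lie in $Q_1$.

The unperturbed steps of $u_k$ from $v^{(k)}$ are then $0$-safe. After enlarging $C_1$, the steps for $\hat A^{(k)}$ are $\eta_k$-safe.

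By Lemma A.5(a), the block of $\omega_j$ that replaces a step $(e,v)$ of $\omega_{j+1}$ starts from a positive multiple of $\hat P^{(j)}_qv$. Apply Lemma A.5(b) for $j=k-1,\dots,0$. Every step of $w^k(u_k)$ is then safe with parameter $\eta_k+C\sum_{j<k}\varepsilon_j$, which is at most $\mu/2$ for small $\varepsilon_0$. ∎

### A.6 Realization by the network

**(Proof of Theorem 4.1).** Take a group of $d$ units for each node and each edge of $\mathcal M$, and let $N_0$ be the total number of units. Edge groups have the token of their edge, and node groups have the blank.

With $\beta=\mu/12$ and the all-ones vector $\mathbf 1$, define invertible matrices by

$$
B_0v=v_0\mathbf 1+\beta v,\qquad B_ev=\mathrm{sign}(e)\,v_1\mathbf 1+\beta v .
$$

For unsigned $e$ put $B_e=B_0$. If $(e,v)$ is $(\mu/2)$-safe, all entries of $B_0v$ and $B_ev$ are at least $\mu v_0/4$. If the node has a second edge $\bar e$, all entries of $B_{\bar e}v$ are at most $-\mu v_0/4$.

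*The weights.* For $e:q\to q'$, the block of $W^*$ from group $q$ to group $e$ is $\varrho B_eB_0^{-1}$. The block from group $e$ to group $q'$ is $\varrho B_0A_eB_e^{-1}$. The constant $\varrho$ makes all singular values of these blocks at least 3.

All other entries of $W^*$ are $-1$. As in [7], this switches off the unused units on an open set, including the $N-N_0$ extra ones. Put $U^*=0$, $b^*=0$ and $c^*=0$. The matrix $V^*$ has a 1 from each unit to the token of its group, and zeros elsewhere.

Let $\|\theta-\theta^*\|_\infty\le\varepsilon^*$. For small $\varepsilon^*$, the matrices

$$
\hat A_e=\varrho^{-2}B_0^{-1}W_{q'e}W_{eq}B_0
$$

form an $\varepsilon_0$-perturbation. Take $\omega$ and $\Psi$ from Lemma A.6. Let $\gamma_1,\gamma_2,\dots$ be the alternating node and edge groups along $\omega$, and let $Y^p$ be their tokens. This gives assertion 1.

*The linear part.* Let $W_t$ be the block of $W$ from $\gamma_t$ to $\gamma_{t+1}$. Its singular values are at least 2. Take $\xi_1=B_0\Psi y$ with $y\in Q_{1/2}$ and $\|\xi_1\|\ge10$, and put $\xi_{t+1}=W_t\xi_t$. Then $\|\xi_t\|\ge10\cdot2^{t-1}$.

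Extend $\xi_t$ by zero outside $\gamma_t$. All steps of $\omega$ are $(\mu/2)$-safe. So for small $\varepsilon^*$ there is a constant $c_1>0$ such that the entries of $W\xi_t$ are at least $c_1\|\xi_t\|$ on $\gamma_{t+1}$, and at most $-c_1\|\xi_t\|$ elsewhere.

*Biases and token feedback.* Let $z_t$ be the part of $UY_t^p+b$ on $\gamma_{t+1}$, and put

$$
\chi_t=-\sum_{s\ge t}(W_s\cdots W_t)^{-1}z_s .
$$

Then $\chi_{t+1}=W_t\chi_t+z_t$, and $\chi_t=O(\varepsilon^*)$ uniformly in $t$.

Let $a$ equal $\xi_1+\chi_1$ on $\gamma_1$ and be negative elsewhere. Terms of size $O(\varepsilon^*)$ do not change the signs found above. By induction, as long as the generated tokens agree with $Y^p$, the state $h_t$ is $\xi_t+\chi_t$ on $\gamma_t$ and zero elsewhere.

The logit of $Y^p_t$ then exceeds the other three by at least $2^{t+1}$. So greedy generation gives $Y^p$. The probability that sampling ever leaves $Y^p$ is at most $3\sum_{t\ge1}e^{-2^{t+1}}<1/2$.

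*The ball.* For the center, take $y$ to be the positive multiple of $\mathbf e_0$ with $\|\xi_1\|=20$, and set the other entries of $a$ to $-1$. This center is bounded and continuous in $\theta$. The vector $\chi_1$ does not depend on $y$, and $\|\Psi^{\pm1}\|\le e^{C(|p|+1)}$. Hence every $a$ within $e^{-C'(|p|+1)}$ of the center has the required form. This proves assertion 2. ∎

**(Proof of Theorem 4.2).** Let $p$ attain $K(x^n)$. The pairs $(\theta,a)$ of Theorem 4.1 form a set of volume at least $e^{-C(|p|+1)}$ inside a fixed bounded set. On it, $\varphi$ is bounded below and $P(x^n|\theta,a)\ge1/2$. Restricting the integral $Z_n$ to this set gives $F_n\le C(K(x^n)+1)$.

If $x$ is computable, then $K(x^n)\le K(x)<\infty$, and $\sum_nG_n=\sup_nF_n\le C(K(x)+1)$.

Conversely, suppose that $F_n$ is bounded. Then the decoded output of a network drawn from $\varphi$ equals $x$ with probability $\lim_nZ_n>0$. A Turing machine with fair coins can sample this process. It generates digits of the Gaussian parameters as needed, and draws each token by comparing a uniform variable with the cumulative softmax probabilities. These comparisons terminate almost surely. A set that such a machine enumerates with positive probability is computably enumerable [22]. Hence the set of prefixes of $x$ is computably enumerable, and $x$ is computable. ∎
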